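\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{The Optimal Cost of Implicit Communication in Leader--Follower LQG Control: A Convex Program That Is Tight in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two agents observe the state of a linear plant and share a finite-horizon quadratic cost. Only the leader knows the Gaussian target, and the follower can learn it only from the motion of the plant. Chen and G\"und\"uz introduced this problem and designed linear schemes for it. We study the minimum cost over all measurable policies. For positive definite covariances and input weights, we give a log-determinant convex program that bounds this cost from below, and nonlinear policies that approach the bound. For many independent copies of any plant, the program gives the limiting optimal cost per copy exactly. For a single plant of dimension $d$, with bounded cost and covariance data and a leader whose input matrix has rank $r$ proportional to $d$, it gives the optimal cost per step and coordinate within $O(\sqrt{\log d/d})$. In any dimension, it gives the excess over the explicit-communication cost up to the cost of a noise-level signal and a logarithmic factor raised to the power $1+d/r$. The policies may send bits before the follower can interpret them. The excess cost of linear policies can be larger by an unbounded factor, even for a scalar, fully actuated plant. The characterization extends to several informed agents with independent private targets and orthogonal actuators.
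\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the fundamental limit of integrated communication and control (ICoCo) in the linear quadratic Gaussian (LQG) model of Chen and G\"und\"uz \cite{CG26}. A leader and a follower act on one plant and both see its state. They must bring it to a random target that has been disclosed to the leader alone. Nothing connects them except the plant. \textit{What is the smallest cost that they can achieve, and what kind of policy achieves it?}

In \cite{CG26}, the leader adds a linear function of the follower's estimation error to its input. The error is proved to vanish, and the signaling power is tuned within this family of policies. The resulting cost is compared with the cost $J^{\rm c}$ of agents that can talk freely. This comparison does not show how much of the gap is unavoidable. To know whether a radio link is worth installing, or whether a better implicit scheme is worth seeking, one needs the optimum over all policies.

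The difficulty is that the leader reveals information even when it does not try to. Its best myopic input depends on the target, so this input is a free signal. The strength of the free signal is proportional to the follower's current error, and it fades as the follower learns. Communication at one step thus changes the price of communication at later steps. Because the information pattern is nonclassical, there is also no reason for linear policies to be optimal \cite{Wit68}.

Our starting point is that the time at which information is sent can be separated from the time at which it is used. The leader can send low-order digits of the target first. They hardly change the follower's estimate, so the free signal stays strong and later supplies the high-order digits. This suggests that the information constraint should be cumulative over time. In that form the constraint is convex. Together with two linear matrix inequalities, it turns out to describe everything that is achievable in high dimension.

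Throughout, the noise covariance, the target covariance and the input weights are positive definite (PD). Let $J^*$ be the optimal cost, $d$ the state dimension, $r\ge1$ the rank of the leader's input matrix, and $n$ the horizon. Our contributions are the following.
\begin{itemize}
\item[1.] We give an explicit convex program whose value $V$ satisfies $J^*\ge J^{\rm c}+V$ (Theorem~\ref{thm:lower}), and a nonasymptotic upper bound in terms of the same program (Theorem~\ref{thm:upper}). Both hold for fully actuated and under-actuated leaders.
\item[2.] We show that the bounds meet in high dimension (Theorem~\ref{thm:tight}). For independent copies of any plant, the optimal cost per copy tends to $J^{\rm c}+V$. For a single plant with bounded $d/r$ and bounded cost and covariance data, $J^*=J^{\rm c}+V+O(n\sqrt{d\log 2d})$. In any dimension, $V$ determines $J^*-J^{\rm c}$ up to the cost of a noise-level signal and a logarithmic factor raised to the power $1+d/r$.
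\item[3.] When several agents hold independent parts of the target and their actuators are orthogonal with respect to the noise, the problem splits exactly into problems of the kind above (Theorem~\ref{thm:many}).
\item[4.] A linear policy is exactly optimal for a scalar integrator with stationary terminal weight (Theorem~\ref{thm:integrator}). For other scalar, fully actuated plants, every linear policy loses an unbounded factor in excess cost over $J^{\rm c}$ (Theorem~\ref{thm:gap}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} states the model and reduces it to a signaling problem. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:many} treats several informed agents, Section~\ref{sec:examples} gives the two examples, and Section~\ref{sec:conclusion} lists open questions.

\section{Related Work}\label{sec:related}

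The model, and the use of the plant as a Gaussian channel with feedback, are due to \cite{CG26}. An earlier paper by the same authors \cite{CG25} finds the capacity of this channel for messages that are independent of the control task. In our setting the message is the task. A related leader--follower game in continuous time is studied in \cite{CK} through linear Markov equilibria. Information constraints for coordination through actions go back to Gossner, Hern\'andez and Neyman \cite{GHN} and to Cuff and Zhao \cite{CZ}, who code over a long sequence of independent states. Here there is one target, and its effect on the cost is transient.

For LQG problems in which nonlinear signaling helps, much of the literature gives constant-factor bounds. Mitter and Sahai \cite{MS99} showed that quantization can beat linear control by an unbounded factor in Witsenhausen's counterexample. Lattice policies are approximately optimal for its finite-dimensional version \cite{GPS}. Grover, Wagner and Sahai \cite{GWS} combine a linear term with dirty paper coding in the large-dimension limit, and their bounds differ numerically by a factor of at most $1.3$. Park and Sahai \cite{PS} treat a scalar two-controller plant within a constant factor, with a converse that passes through multistage state amplification. Recent work examines when linear policies are optimal in the counterexample \cite{LL26} and solves a multistage version under linear signaling \cite{ZB26}. Bansal and Ba\c{s}ar \cite{BB89} proved linear optimality for scalar problems in which the signal is charged only for its power.

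The closest exact result is that of Sutivong, Chiang, Cover and Kim \cite{SCCK}. They found the tradeoff between message rate and state estimation for a single stage with an i.i.d.\ scalar Gaussian state. The division of power between amplification and dirty paper coding \cite{Costa}, which we use at every step, is theirs. We also use Wyner--Ziv coding \cite{WZ} and its successive version \cite{SM04}. Its combination with uncoded transmission appears in \cite{SVZ}, and with dirty paper coding in \cite{MS03}. Our one-shot codes come from the Poisson matching lemma of Li and Anantharam \cite{LA} and from scalar nested lattices \cite{ZSE}. Log-determinant programs are known for minimum-information LQG control \cite{TEM} and for feedback capacity \cite{SKH}. What we add is the program for the multistage, multivariable control problem, and the proof that it is tight when bits are carried from one step to later ones.

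\section{Problem Statement}\label{sec:problem}

\subsection{System Model}

We write $\|z\|_Q^2=z^\top Qz$ and use natural logarithms. The plant is
\begin{align}
x_{t+1}=Ax_t+B_1v_t+B_2q_t+w_t,\qquad 0\le t<n,
\end{align}
with $x_t\in\R^d$. The initial state, the target $x_*\sim\N(0,\Sigma_0)$ and the noises $w_t\sim\N(0,W)$ are independent Gaussian vectors. A policy makes the leader's input $v_t$ a Borel function of $(x_*,x_{0:t})$ and the follower's input $q_t$ a Borel function of $x_{0:t}$. Let $u_t$ stack $v_t$ and $q_t$, and put $B=[B_1\ B_2]$ and $G=\mathrm{diag}(G_1,G_2)$. The cost is
\begin{align}
J=\E\Big[\sum_{t=0}^{n-1}\big(\|x_t-x_*\|_F^2+\|u_t\|_G^2\big)+\|x_n-x_*\|_{F_n}^2\Big],
\end{align}
and $J^*$ is its infimum over all policies. We assume $F,F_n\succeq0$, $G,W,\Sigma_0\succ0$, and $r\triangleq\mathrm{rank}(B_1)\ge1$. The leader is fully actuated if $r=d$. Controllability is not needed.

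If both agents knew $x_*$, the optimal input would be $u_t=-K_tx_t+D_tx_*$, with cost $J^{\rm c}$. Here $\Phi_n=\bar D_n=F_n$ and
\begin{align*}
R_t&=G+B^\top\Phi_{t+1}B, \qquad K_t=R_t^{-1}B^\top\Phi_{t+1}A, \qquad D_t=R_t^{-1}B^\top\bar D_{t+1},\\
\Phi_t&=F+A^\top\Phi_{t+1}(A-BK_t), \qquad \bar D_t=F+(A-BK_t)^\top\bar D_{t+1}.
\end{align*}
We call $J-J^{\rm c}$ the \textit{excess cost} of a policy.

\subsection{Reduction to a Signaling Problem}

Factor $W^{-1/2}B_1=\Gamma H$, where $\Gamma\in\R^{d\times r}$ has orthonormal columns and $H$ has full row rank. Let $R_t^l=G_1+B_1^\top\Phi_{t+1}B_1$ and $T_t=(R^l_t)^{-1}B_1^\top\bar D_{t+1}$, and define
\begin{align}\label{eq:data}
\Lambda_t=\big(H(R_t^l)^{-1}H^\top\big)^{-1},\qquad M_t=HT_t,\qquad N_t=D_t^\top R_tD_t-T_t^\top R_t^lT_t.
\end{align}
These matrices contain all that we need to know about the plant.

\begin{definition}\label{def:signal}
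A \textit{signaling problem} is given by dimensions $d,r\ge1$ and data $\Sigma_0\succ0$, $\Lambda_t\succ0$, $M_t\in\R^{r\times d}$, $N_t\succeq0$. Let $\theta\sim\N(0,\Sigma_0)$, the noises $\omega_t\sim\N(0,I_r)$, and an arbitrary shared seed $\rho$ be independent. A \textit{scheme} consists of square-integrable estimates $\hat\theta_t=\hat\theta_t(\rho,y_{0:t-1})$ and signals $\xi_t=\xi_t(\rho,\theta,y_{0:t-1})$, where $y_t=\xi_t+\omega_t$. Its \textit{loss} is
\begin{align}\label{eq:loss}
\sum_{t=0}^{n-1}\E\big[\|\xi_t-M_te_t\|_{\Lambda_t}^2+\|e_t\|_{N_t}^2\big],\qquad e_t=\theta-\hat\theta_t.
\end{align}
The infimum of the loss is denoted by $\Delta$.
\end{definition}

The term $M_te_t$ is the free signal described in the introduction. The leader pays only for departing from it.

\begin{lemma}\label{lem:reduction}
With the data \eqref{eq:data}, $J^*=J^{\rm c}+\Delta$. A scheme is implemented on the plant, with $\theta=x_*$ and excess cost equal to its loss, by
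\begin{align}\label{eq:policy}
u_t=-K_tx_t+D_t\hat\theta_t+\tilde Ia_t,\qquad a_t=T_te_t+(R_t^l)^{-1}H^\top\Lambda_t(\xi_t-M_te_t),
\end{align}
where $\tilde I=[I\ 0]^\top$ embeds the leader's input in $u_t$. The seed can be fixed without increasing the cost.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:reduction}.
\end{IEEEproof}

\section{A Convex Lower Bound}\label{sec:lower}

The variables of our program are, for $0\le t<n$, the error covariance $\Sigma_{t+1}\succ0$, the signal covariance $P_t\in\R^{r\times r}$, and the cross-covariance $C_t\in\R^{d\times r}$. Define
\begin{align}\label{eq:V}
V=\inf\ \sum_{t=0}^{n-1}\Big[\tr\big(\Lambda_t(P_t-M_tC_t-C_t^\top M_t^\top+M_t\Sigma_tM_t^\top)\big)+\tr(N_t\Sigma_t)\Big]
\end{align}
subject to the following constraints for $0\le t<n$:
\begin{gather}
\begin{bmatrix}\Sigma_t&C_t\\C_t^\top&P_t\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\Sigma_t-\Sigma_{t+1}&C_t\\C_t^\top&I+P_t\end{bmatrix}\succeq0,\label{eq:lmi}\\
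\log\det\Sigma_{t+1}+\sum_{i=0}^{t}\log\det(I+P_i)\ge\log\det\Sigma_0.\label{eq:info}
\end{gather}
The objective is affine and the left side of \eqref{eq:info} is concave, so the program is convex.

\begin{theorem}\label{thm:lower}
Every signaling problem satisfies $\Delta\ge V$. In particular, $J^*\ge J^{\rm c}+V$.
\end{theorem}
\begin{IEEEproof}
Fix a scheme and let $\mathcal F_t=\sigma(\rho,y_{0:t-1})$. Put
\[
\tilde e_t=\theta-\E[\theta|\mathcal F_t],\qquad \tilde\xi_t=\xi_t-\E[\xi_t|\mathcal F_t],\qquad \tilde y_t=\tilde\xi_t+\omega_t,
\]
and let $\Sigma_t=\cov(\tilde e_t)$, $P_t=\cov(\tilde\xi_t)$, $C_t=\E[\tilde e_t\tilde\xi_t^\top]$. The pair $(\tilde\xi_t,\tilde e_t)$ is $(\xi_t,e_t)$ minus its conditional mean. The stage loss is a nonnegative quadratic form, so the loss is at least the objective in \eqref{eq:V}.

The first matrix in \eqref{eq:lmi} is the covariance of $(\tilde e_t,\tilde\xi_t)$. Both $\tilde e_t-\tilde e_{t+1}$ and $\tilde y_t$ are $\mathcal F_{t+1}$-measurable, hence orthogonal to $\tilde e_{t+1}$. Also $\omega_t$ is independent of $(\tilde e_t,\tilde\xi_t)$. The second matrix is therefore the covariance of $(\tilde e_t-\tilde e_{t+1},\tilde y_t)$.

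Finally, the Gaussian maximum entropy bound gives
\[
\frac12\log\frac{\det\Sigma_0}{\det\Sigma_{t+1}}\le I(\theta;\rho,y_{0:t})=\sum_{i=0}^t\big[h(\tilde y_i|\mathcal F_i)-h(\omega_i)\big]\le\frac12\sum_{i=0}^t\log\det(I+P_i).
\]
This proves \eqref{eq:info} and shows that $\Sigma_{t+1}\succ0$.
\end{IEEEproof}

\section{Approaching the Bound}\label{sec:upper}

A linear scheme of the form $\xi_t=L_te_t$ reaches only special points of the feasible set. We now build a scheme from an arbitrary feasible point. Each step allows one use of the vector channel, so we need one-shot codes.

\subsection{Two One-Shot Codes}

Call a centered random vector $X$ \textit{strictly sub-Gaussian} (SSG) if $\E e^{a^\top X}\le e^{a^\top\cov(X)a/2}$ for all $a$. Centered Gaussian vectors and uniform vectors on centered boxes are SSG. The property is preserved by linear maps and independent sums. Expanding $\E\cosh(a^\top X)$ at $a=0$ shows that $\E(a^\top X)^4\le3(\E(a^\top X)^2)^2$. By the Cauchy--Schwarz inequality,
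\begin{align}\label{eq:fourth}
\E\|X\|_Q^4\le3\,(\E\|X\|_Q^2)^2\qquad\text{for all }Q\succeq0.
\end{align}
For a reliability parameter $\ell\ge1$ and a dimension $p$, define the coding overhead
\begin{align}\label{eq:gamma}
\gamma(p)=\min\Big\{2\sqrt{p\ell}+2\ell,\ \frac p2\log(8\ell)\Big\}.
\end{align}

\begin{lemma}\label{lem:codes}
The following codes exist. In each, the encoder and the decoder share a random seed.
\begin{itemize}
\item[(i)] \textbf{Embedding.} Let $S\succ0$ be $p\times p$, and let the integer $k\ge0$ satisfy $k\log2\le\frac12\log\det(I+S)-\gamma(p)$. The encoder maps $z\in\R^p$ and $b\in\{0,1\}^k$ to $s\in\R^p$. For fixed $(z,b)$, the law of $s$ is SSG with covariance $S$ and does not depend on $(z,b)$. The decoder recovers $b$ from $z+s+\omega$, where $\omega\sim\N(0,I)$ is independent of the seed, with error probability at most $3pe^{-\ell}$.
\item[(ii)] \textbf{Description.} Let $\Xi\succeq0$ be $p\times p$, and let the integer $k$ satisfy $k\log2\ge\frac12\log\det(I+\Xi)+\gamma(p)$. The encoder maps $z\in\R^p$ to a point $U\in\R^p$ and a label $b\in\{0,1\}^k$. For fixed $z$, the law of $U-z$ is SSG with covariance $I$ and does not depend on $z$. Suppose that $z$ is independent of the seed, that $\hat z$ is conditionally independent of the seed given $(z,U,b)$, and that $U-\hat z$ is SSG with covariance $I+\Xi$. Then the decoder recovers $U$ from $(b,\hat z)$ with error probability at most $3pe^{-\ell}$.
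\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:codes}.
\end{IEEEproof}

These are dirty paper and Wyner--Ziv codes. The useful feature of this formulation is that the laws of $s$ and $U-z$ are exact, so that the closed loop can be analyzed as a linear system.

\subsection{Implicit Coordination Scheme}

Fix $\delta\in(0,1]$ and set
\begin{align}\label{eq:beta}
\ell=4\log\frac{9n(d+r)}{\delta},\qquad \beta=\exp\Big(\frac2r\big[\gamma(r)+\gamma(d)+\log4\big]\Big).
\end{align}
We will pay for the coding overhead by inflating all covariances by $\beta$.

Take a feasible point of \eqref{eq:lmi}--\eqref{eq:info} and define
\[
L_t=C_t^\top\Sigma_t^{-1},\qquad S_t=P_t-L_t\Sigma_tL_t^\top,\qquad \Sigma_t^y=\Sigma_t-C_t(I+P_t)^{-1}C_t^\top.
\]
Schur complements in \eqref{eq:lmi} give $S_t\succeq0$ and $\Sigma_t^y\succeq\Sigma_{t+1}$. We can therefore define
\[
\Psi_t=\big(\Sigma_{t+1}^{-1}-(\Sigma_t^y)^{-1}\big)^{1/2},\qquad \Xi_t=\Psi_t\Sigma_t^y\Psi_t.
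\]
The matrix $L_t$ will be an analog gain and $S_t$ a digital power. The channel output reduces the error covariance from $\Sigma_t$ to $\Sigma_t^y$. A description of $\Psi_t\theta$ reduces it further to $\Sigma_{t+1}$.

Evaluating $\det\left[\begin{smallmatrix}\Sigma_t&C_t\\C_t^\top&I+P_t\end{smallmatrix}\right]$ by its two Schur complements gives $\det\Sigma_t\det(I+S_t)=\det\Sigma_t^y\det(I+P_t)$. Moreover, $\det(I+\Xi_t)=\det\Sigma_t^y/\det\Sigma_{t+1}$. Hence \eqref{eq:info} is equivalent to
\begin{align}\label{eq:bank}
\sum_{i=0}^t\log\det(I+\Xi_i)\le\sum_{i=0}^t\log\det(I+S_i),\qquad 0\le t<n.
\end{align}
In words, the descriptions needed so far take no more bits than the digital signals have carried so far.

Let $S_t'=\beta(I+S_t)-I\succ0$. Choose packet lengths $k_t$ and label lengths $k_t'$ as
\[
k_t=\Big\lfloor\frac{\frac12\log\det(I+S_t')-\gamma(r)}{\log2}\Big\rfloor,\qquad
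k_t'=\Big\lceil\frac{\frac12\log\det(I+\Xi_t)+\gamma(d)}{\log2}\Big\rceil.
\]
By \eqref{eq:beta}, $k_t\log2\ge\frac12\log\det(I+S_t)+\gamma(d)+\log2$. Together with \eqref{eq:bank}, this gives
\begin{align}\label{eq:queue}
k_0'+\dots+k_t'\le k_0+\dots+k_t,\qquad0\le t<n.
\end{align}

Algorithm~\ref{alg} states the scheme. The seed $\rho$ consists of a vector $\zeta\sim\N(0,(\beta-1)\Sigma_0)$ and the seeds of $2n$ codes, all independent. The leader maintains a \textit{nominal estimate} $\check\theta_t$, which the follower can reproduce as long as it decodes correctly. The leader sends the same signals whether or not decoding has failed.

\begin{algorithm}[t]
\caption{Implicit coordination with stored bits}\label{alg}
\KwIn{target $\theta$, seed $\rho$, a feasible point of \eqref{eq:lmi}--\eqref{eq:info}}
For every $t$, the leader applies the description code with parameters $(\Xi_t,k_t')$ to $\beta^{-1/2}\Psi_t\theta$. It obtains a point $U_t=\beta^{-1/2}\Psi_t\theta+\eta_t$ and a label $b_t$\;
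The leader pads the string $b_0b_1\cdots b_{n-1}$ with zeros, cuts it into packets of lengths $k_0,\dots,k_{n-1}$, and sets $\check\theta_0=\zeta$\;
\For{$t=0$ \KwTo $n-1$}{
The leader embeds packet $t$ with parameters $(S_t',k_t)$ and $z=L_t(\theta-\check\theta_t)$, obtains $s_t$, and sets
\[\xi_t=L_t(\theta-\check\theta_t)+s_t\]\\
Both agents compute $\hat\theta_t=\E[\check\theta_t\,|\,\rho,y_{0:t-1}]$, apply \eqref{eq:policy}, and observe $y_t$\;
The leader updates
\[\check\theta_t^y=\check\theta_t+C_t(I+P_t)^{-1}y_t,\qquad
\check\theta_{t+1}=\check\theta_t^y+\Sigma_{t+1}\Psi_t\big(\sqrt\beta\,U_t-\Psi_t\check\theta_t^y\big)\]
}
\end{algorithm}

The guarantee involves two reference losses. With $Q_t=M_t^\top\Lambda_tM_t+N_t$, let
\[
V_0=\sum_{t=0}^{n-1}\tr(Q_t\Sigma_0),\qquad V_w=\sum_{t=0}^{n-1}\tr(\Lambda_t).
\]
The first is the loss of the silent scheme $\xi_t=0$, $\hat\theta_t=0$, so $0\le V\le V_0$. The second is the loss caused by a signal as strong as the noise.

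\begin{theorem}\label{thm:upper}
For every signaling problem and every $\delta\in(0,1]$, with $\beta$ given by \eqref{eq:beta},
\begin{align}\label{eq:main}
V\le\Delta\le\beta\,(V+2\delta V_0)+2(\beta-1)V_w.
\end{align}
\end{theorem}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, run Algorithm~\ref{alg} at a feasible point with objective value $V'$.

\textit{Step 1: the nominal system.} Generate the variables in the order
\[
\theta,\ \zeta,\ \eta_0,\dots,\eta_{n-1},\ s_0,\ \omega_0,\ s_1,\ \omega_1,\dots
\]
Each $\eta_t$ and $s_t$ is produced with a fresh seed, and its law does not depend on the encoder's argument. The listed variables are therefore independent and SSG. The vectors $\check\theta_t$, $\check\theta_t^y$, $\xi_t$ and $U_t$ are linear functions of them.

Put $\check e_t=\theta-\check\theta_t$. We claim that $\cov(\check e_t)=\beta\Sigma_t$. This holds for $t=0$. If it holds for $t$, then
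\[
\cov(y_t)=\beta L_t\Sigma_tL_t^\top+S_t'+I=\beta(I+P_t),\qquad \E[\check e_ty_t^\top]=\E[\check e_t\xi_t^\top]=\beta C_t.
\]
The first update is thus a linear least-squares update, and $\cov(\theta-\check\theta_t^y)=\beta\Sigma_t^y$. The linear expression for $\check\theta_t^y$ does not contain $\eta_t$, so
\begin{align}\label{eq:innov}
\cov\big(U_t-\beta^{-1/2}\Psi_t\check\theta_t^y\big)=I+\Xi_t.
\end{align}
Since $\Sigma_{t+1}\Psi_t=\Sigma_t^y\Psi_t(I+\Xi_t)^{-1}$, the second update is also a least-squares update. Its error covariance is $\beta((\Sigma_t^y)^{-1}+\Psi_t^2)^{-1}=\beta\Sigma_{t+1}$, which proves the claim.

We also have $\cov(\xi_t)=\beta P_t+(\beta-1)I$. Hence \eqref{eq:loss}, evaluated with $\check e_t$ in place of $e_t$, equals
\[
\mathcal A=\beta V'+(\beta-1)V_w.
\]

\textit{Step 2: the follower can track the nominal system.} Give the $t$-th embedding decoder the output $y_t$. Its seed and $\omega_t$ are independent of the encoder's arguments, so it errs with probability at most $3re^{-\ell}$.

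Give the $t$-th description decoder the true label $b_t$ and $\hat z=\beta^{-1/2}\Psi_t\check\theta_t^y$. The vector $\hat z$ is a function of $(U_t,b_t)$, the target, the noises and the other seeds. It is therefore conditionally independent of this code's seed given $(\Psi_t\theta,U_t,b_t)$. By Step~1 and \eqref{eq:innov}, Lemma~\ref{lem:codes}(ii) applies. This decoder errs with probability at most $3de^{-\ell}$.

All $2n$ decoders are thus correct outside an event of probability at most
\[
\varepsilon=3n(d+r)e^{-\ell}\le\delta^4/1600.
\]
By \eqref{eq:queue}, the label $b_t$ is contained in packets $0,\dots,t$. When all decoders are correct, induction on $t$ shows that the follower can compute $\check\theta_t^y$, $U_t$ and $\check\theta_{t+1}$ from $(\rho,y_{0:t})$. Thus $\check\theta_t$ equals a function of $(\rho,y_{0:t-1})$ with probability at least $1-\varepsilon$.

\textit{Step 3: the cost of failure.} Let $\check\theta_t'$ be a conditionally independent copy of $\check\theta_t$ given $(\rho,y_{0:t-1})$. The two differ with probability at most $2\varepsilon$. By Cauchy--Schwarz and \eqref{eq:fourth},
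\[
\E\|\check\theta_t-\hat\theta_t\|_{Q_t}^2=\tfrac12\E\|\check\theta_t-\check\theta_t'\|_{Q_t}^2
\le2\sqrt{2\varepsilon}\,\big(\E\|\check\theta_t\|_{Q_t}^4\big)^{1/2}
\le2\sqrt{6\varepsilon}\ \E\|\check\theta_t\|_{Q_t}^2.
\]
Since $\check\theta_t=\theta-\check e_t$ and $\Sigma_t\preceq\Sigma_0$, the last expectation is at most $4\beta\tr(Q_t\Sigma_0)$. Summing over $t$,
\[
\mathcal B\triangleq\sum_t\E\|\check\theta_t-\hat\theta_t\|_{Q_t}^2\le20\beta\sqrt\varepsilon\,V_0\le\tfrac12\beta\delta^2V_0.
\]
The square root of \eqref{eq:loss} is a seminorm of the sequence $(\xi_t,e_t)$, and $(\xi_t,e_t)=(\xi_t,\check e_t)+(0,\check\theta_t-\hat\theta_t)$. The actual loss is therefore at most
\[
(\sqrt{\mathcal A}+\sqrt{\mathcal B})^2\le(1+\delta)\mathcal A+\frac2\delta\mathcal B\le(1+\delta)\beta V'+2(\beta-1)V_w+\beta\delta V_0.
\]
Let $V'$ decrease to $V$ and use $V\le V_0$.
\end{IEEEproof}

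\begin{remark}
The separation principle of \cite{CG25} adds an independent signal to the optimal control input. For a message that is itself the target, Algorithm~\ref{alg} changes this in two ways. The error is fed back with a gain $L_t$ that may differ from the myopic gain $M_t$. The independent signal is a dirty paper codeword written on that analog term. If the program has a minimizer with $S_t=0$ for all $t$, then \eqref{eq:bank} forces $\Sigma_{t+1}=\Sigma_t^y$. In that case the linear scheme $\xi_t=L_te_t$ with Kalman estimates has loss $V$ and is exactly optimal.
\end{remark}

\subsection{Tightness}

We now return to the plant and evaluate \eqref{eq:main} in three regimes.

\begin{theorem}\label{thm:tight}
Under the assumptions of Section~\ref{sec:problem}, the following hold.
\begin{itemize}
\item[(a)] Fix any plant and horizon. Let $J_m^*$ be the optimal cost when the two agents jointly control $m$ independent copies with independent targets and the costs are added. Then
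\[
\lim_{m\to\infty}\frac{J_m^*}{m}=J^{\rm c}+V,
\]
and the error is $O(\sqrt{\log m/m})$.
\item[(b)] For each $\kappa\ge1$ there is a constant $c_\kappa$ with the following property. If $d\le\kappa r$ and the operator norms of $\Sigma_0$, $\Lambda_t$ and $Q_t$ are at most $\kappa$ for all $t$, then, whatever $d$ and $n$ are,
\[
0\le J^*-J^{\rm c}-V\le c_\kappa\,n\sqrt{d\log2d}.
\]
\item[(c)] For every plant, with $\ell=4\log\big(9n(d+r)\max\{1,V_0/V_w\}\big)$,
\[
V\le J^*-J^{\rm c}\le16\,(8\ell)^{1+d/r}\,(V+4V_w).
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) The program for $m$ copies has value $mV$. Replicating a feasible point gives one inequality. For the other, replace each variable $X$ of the large program by the average $\bar X$ of its $m$ diagonal blocks. This divides the objective by $m$ and preserves \eqref{eq:lmi}. It preserves \eqref{eq:info} because $\log\det X\le m\log\det\bar X$ for $X\succ0$, by Fischer's inequality and concavity. The quantities $J^{\rm c}$, $V_0$, $V_w$, $d$ and $r$ are all multiplied by $m$. With $\delta=1/m$, the first term in \eqref{eq:gamma} gives $\beta=1+O(\sqrt{\log m/m})$. Now apply \eqref{eq:main}.

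(b) Implied constants depend only on $\kappa$. We have $V\le V_0\le\kappa^2nd$ and $V_w\le\kappa nd$. If $n\le d$, take $\delta=1/d$. Then $\ell=O(\log2d)$ and $\beta-1=O(\sqrt{\log(2d)/d})$, so \eqref{eq:main} gives the claim.

If $n>d$, a simple scheme suffices. Send the coordinates of $n^{1/4}\theta$ uncoded during the first $\lceil d/r\rceil$ steps, with $\hat\theta_t=0$. These steps lose $O(d\sqrt n)$. Afterwards send zero and use the rescaled outputs as the estimate. Its error covariance is $n^{-1/2}I$, so the remaining steps lose at most $\kappa d\sqrt n$. Thus $0\le\Delta-V\le\Delta=O(d\sqrt n)=O(n\sqrt d)$.

(c) Take $\delta=1/\max\{1,V_0/V_w\}$, so that $\delta V_0\le V_w$. The second term in \eqref{eq:gamma} gives $\beta\le16^{1/r}(8\ell)^{1+d/r}$.
\end{IEEEproof}

Part (b) requires no product structure, symmetry or randomness of the system matrices.

\section{Several Informed Agents}\label{sec:many}

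Suppose that every agent holds part of the target. Agent $j$ observes the states and a vector $\theta^j\sim\N(0,\Sigma^j)$ with $\Sigma^j\succ0$. These vectors are independent, and $x_*=\sum_jE_j\theta^j$ for given matrices $E_j$. Agent $j$ applies the input $u_t^j$ through $B_j\ne0$ with weight $G_j\succ0$. We assume that the actuators are orthogonal with respect to the noise:
\begin{align}\label{eq:orth}
B_i^\top W^{-1}B_j=0\qquad(i\ne j).
\end{align}
This holds, for example, when each agent drives its own vehicle and the vehicles have independent disturbances. The matrices $A$, $F$ and $F_n$ may couple the vehicles arbitrarily.

Let $\Gamma_j$, $H_j$, $\tilde I_j$ and $(\Lambda_t^j,M_t^j,N_t^j)$ be defined as in Section~\ref{sec:problem}, with agent $j$ as the leader and all others merged into the follower. Let $\Delta_j$ be the value of the signaling problem with data $(\Sigma^j,\Lambda_t^j,M_t^jE_j,E_j^\top N_t^jE_j)$, and let $V_j$ be the value of its convex program.

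\begin{theorem}\label{thm:many}
Under \eqref{eq:orth}, $J^*=J^{\rm c}+\sum_j\Delta_j$. Consequently, each summand obeys \eqref{eq:main}, and the optimal cost per copy of $m$ independent copies tends to $J^{\rm c}+\sum_jV_j$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:orth}, $\Gamma_i^\top\Gamma_j=0$ for $i\ne j$. Fix a policy of finite cost. As a function of the private vectors, the likelihood of the transition from $x_t$ to $x_{t+1}$ is proportional to
\[
\prod_j\exp\Big(-\tfrac12\big\|\Gamma_j^\top W^{-1/2}(x_{t+1}-Ax_t)-H_ju_t^j\big\|^2\Big).
\]
The $j$-th factor involves only $\theta^j$, so the private vectors remain independent given $x_{0:t}$. Let $a_t^j$ and $e_t^j$ be $u_t^j$ and $\theta^j$ minus their conditional means given $x_{0:t}$. By \eqref{eq:square} in the Appendix, $J-J^{\rm c}=\sum_t\E\|Z_t\|_{R_t}^2$ with $Z_t=u_t+K_tx_t-D_tx_*$, and
\[
Z_t-\E[Z_t|x_{0:t}]=\sum_j\big(\tilde I_ja_t^j-D_tE_je_t^j\big).
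\]
The summands are conditionally independent and centered, so their mean squares add. As in the proof of Lemma~\ref{lem:reduction}, the $j$-th contribution is at least the loss of a scheme. The seed of that scheme now also contains the $\theta^i$ with $i\ne j$. Hence $J-J^{\rm c}\ge\sum_j\Delta_j$.

Conversely, take a scheme with fixed seed for each $j$. Subtracting constants, we may assume that its signals and errors have mean zero. This does not increase its loss or change the information in its outputs. Define $a_t^j$ as in \eqref{eq:policy}, with $E_je_t^j$ in place of $e_t$, and apply
\[
u_t=-K_tx_t+D_t\sum_jE_j\hat\theta_t^j+\sum_j\tilde I_ja_t^j.
\]
By orthogonality, every agent can read each output $\xi_t^j+\Gamma_j^\top W^{-1/2}w_t$ from the states, and these channels have independent noises. Thus $Z_t$ is a sum of independent centered terms, and the excess cost is the sum of the losses. The last assertion follows as in Theorem~\ref{thm:tight}(a).
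\end{IEEEproof}

\section{Examples}\label{sec:examples}

We return to two agents. Call a policy \textit{linear} if $v_t=Y_tx_*+\phi_t(x_{0:t})$ for deterministic matrices $Y_t$. The functions $\phi_t$ and the follower's policy are arbitrary. Both algorithms of \cite{CG26} are linear in this sense.

\subsection{A Plant for Which a Linear Policy Is Optimal}

The lower bound can be exact in dimension one. The argument extends that of \cite{BB89} to allow for the free signal.

\begin{theorem}\label{thm:integrator}
Let $d=1$, $A=1$ and $F>0$, and let $F_n$ be the positive fixed point of the Riccati recursion. Then $J^*=J^{\rm c}+V$, and a linear policy attains this cost.
\end{theorem}
\begin{IEEEproof}
The recursions give $\Phi_t=\bar D_t=F_n$. Hence $(\Lambda_t,M_t,N_t)=(\Lambda,M,N)$ is constant, and $M>0$ if we take $\Gamma=1$. Rescale the loss so that $\Lambda=1$. By \eqref{eq:lmi}, the $t$-th term of \eqref{eq:V} is at least
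\[
f(P_t,\Sigma_t)=(\sqrt{P_t}-M\sqrt{\Sigma_t})^2+N\Sigma_t,
\]
and $f$ is convex.

The linear scheme with gains $L_t=\sqrt{P_t/\Sigma_t}$ has loss $\sum_tf(P_t,\Sigma_t)$ and satisfies $g_t\triangleq\log(\Sigma_{t+1}(1+P_t)/\Sigma_t)=0$. Choose the powers that minimize this loss. They exist by coercivity, and they are positive because $f$ has slope $-\infty$ at $P=0$. There are therefore multipliers $\mu_t$, with $\mu_{n-1}=0$, for which $\mathcal H=\sum_t(f(P_t,\Sigma_t)-\mu_tg_t)$ is stationary at this point. With $\bar L=M+N/M$ and $\varphi(L,\Sigma)=(1-M/L)(1+L^2\Sigma)$, stationarity reads
\[
\mu_t=\varphi(L_t,\Sigma_t),\qquad \mu_{t-1}-\mu_t=M\Sigma_t(\bar L-L_t).
\]
We claim that $M\le L_t\le\bar L$ for all $t$. Indeed, $L_{n-1}=M$. If the claim holds at $t$, then
\[
0\le\mu_{t-1}=1-\frac M{L_t}+\Sigma_t\big((L_t-M)^2+N\big)\le\varphi(\bar L,\Sigma_t)\le\varphi(\bar L,\Sigma_{t-1}).
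\]
The function $\varphi(\cdot,\Sigma_{t-1})$ is negative on $(0,M)$ and strictly increasing on $[M,\infty)$, so the claim holds at $t-1$.

It follows that $\mu_t$ is nonnegative and nonincreasing. Hence $\mathcal H$ is convex, and its stationary point is a global minimum. Summation by parts and \eqref{eq:info} give $\sum_t\mu_tg_t\ge0$ at every feasible point. Thus $V\ge\min\mathcal H$, which is the loss of the linear scheme. Theorem~\ref{thm:lower} completes the proof.
\end{IEEEproof}

\subsection{Plants for Which Linear Policies Lose an Unbounded Factor}

For $k\ge2$ and any $d\ge1$, consider the time-invariant, fully actuated plant with $n=3$ and
\begin{align}\label{eq:example}
A=k^{-3}I,\quad B_1=B_2=W=G_1=F_3=I,\quad F=0,\quad G_2=k^4I,\quad\Sigma_0=k^{10}I.
\end{align}

\begin{theorem}\label{thm:gap}
There are absolute constants $c_1,c_2>0$ such that, for the plant \eqref{eq:example}, $J^*-J^{\rm c}\le c_1dk\log k$, while every linear policy has $J-J^{\rm c}\ge c_2dk^2$.
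\end{theorem}
\begin{IEEEproof}
All data are multiples of $I$, and we identify them with scalars. Implied constants are absolute. With $g=1+k^{-4}$, the recursions become
\[
\Phi_t=\frac{A^2\Phi_{t+1}}{1+g\Phi_{t+1}},\quad \bar D_t=\frac{A\bar D_{t+1}}{1+g\Phi_{t+1}},\quad
\Lambda_t=1+\Phi_{t+1},\quad M_t=\frac{\bar D_{t+1}}{\Lambda_t},\quad N_t=\frac{k^{-4}\bar D_{t+1}^2}{(1+g\Phi_{t+1})\Lambda_t}.
\]
Hence $1\le\Lambda_t\le2$ and $\bar D_{t+1}\asymp k^{3t-6}$. After replacing $\theta$ by $M_1\theta$, the data satisfy
\[
\Sigma_0\asymp k^4,\quad M_0\asymp k^{-3},\quad M_1=1,\quad N_0\asymp k^{-10},\quad N_1\asymp k^{-4},\quad N_2\asymp k^2.
\]

\textit{A nonlinear scheme.} We work one coordinate at a time. Let $\lambda=8\sqrt{\log k}$, and let $[\cdot]_\lambda$ denote reduction modulo $\lambda$ into $[-\lambda/2,\lambda/2)$. Set
\[
\hat\theta_0=\hat\theta_1=0,\qquad \xi_0=\sqrt k\,[\theta]_\lambda,\qquad\xi_1=\theta,\qquad\xi_2=M_2e_2.
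\]
Let $\hat\theta_2$ be the point of $y_0/\sqrt k+\lambda\mathbb Z$ nearest to $y_1$. With $X=\omega_1-\omega_0/\sqrt k$, we have
\[
|e_2|\le|\omega_0|/\sqrt k+2|X|\,\mathbf 1\{|X|\ge\lambda/2\}.
\]
The event has probability at most $2k^{-4}$, so $\E e_2^2=O(1/k)$ by Cauchy--Schwarz. The three steps lose $O(k\log k)$, $O(1)$ and $O(k)$ per coordinate.

\textit{Linear policies.} For a linear policy, the reduction in Appendix~\ref{app:reduction} gives $\xi_t=L_te_t$ with deterministic $L_t$. The state $x_{t+1}$ reveals exactly $L_t\theta+\omega_t$, so the error covariances satisfy $\Sigma_{t+1}^{-1}=\Sigma_t^{-1}+L_t^\top L_t$. We may assume that the excess cost is at most $dk^2$. Write $\|\cdot\|_{\rm HS}$ for the Frobenius norm.

The loss at step $0$ gives $\|L_0-M_0I\|_{\rm HS}^2=O(dk^{-2})$, and hence $\tr(\Sigma_1^{-1})=O(dk^{-2})$. At least half of the eigenvalues of $\Sigma_1^{-1}$ are then $O(k^{-2})$. Let $\Pi$ project onto their eigenvectors, so that $\Sigma_1\succeq ck^2\Pi$ for an absolute $c>0$. The loss at step $1$ now gives $\|(L_1-I)\Pi\|_{\rm HS}^2=O(d)$. Therefore $\tr(\Pi\Sigma_2^{-1})=O(d)$. By Cauchy--Schwarz,
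\[
d^2/4\le(\tr\,\Pi)^2\le\tr(\Pi\Sigma_2)\,\tr(\Pi\Sigma_2^{-1}).
\]
Thus $\tr(\Sigma_2)$ is at least a constant times $d$, and step $2$ loses at least a constant times $dk^2$.
\end{IEEEproof}

\begin{remark}
The cumulative form of \eqref{eq:info} is essential. Suppose that we imposed $\Sigma_{t+1}\ge\Sigma_t/(1+P_t)$ at each step, as linear schemes do. In the rescaled example with $d=1$, an objective value at most $k^2$ would force $P_0=O(k^2)$, then $\Sigma_1\ge ck^2$ and $P_1\le2\Sigma_1+2k^2$, and finally $\Sigma_2\ge c'$, for absolute $c,c'>0$. The modified program would have value at least a constant times $k^2$, which exceeds the true optimum for large $k$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We have characterized the cost of coordinating through the plant by one convex program. The program is a lower bound for all policies and is exact in the limit of many copies. It is also asymptotically exact per step and coordinate for large plants with bounded data and bounded $d/r$. The policies that approach it combine a linear term with digital information that is stored until the follower can use it. Linear policies alone can lose an unbounded factor in excess cost.

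Several questions remain open. We do not know the exact optimum for a general plant of fixed dimension, or whether the error terms in Theorem~\ref{thm:tight} are sharp. The scheme prepares all descriptions at time zero, so a moving target needs a further idea. The reduction uses perfect state observations at both agents, and Theorem~\ref{thm:many} uses orthogonal actuators. Noisy observations and shared actuators are the natural next cases.

\appendices
\section{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}

Since $G\succ0$, a policy of finite cost has square-integrable inputs and states. Let $\mathcal V_t(x)=x^\top\Phi_tx-2x^\top\bar D_tx_*$ and $Z_t=u_t+K_tx_t-D_tx_*$. Expanding and using the recursions gives
\[
\E\big[\|x_t-x_*\|_F^2+\|u_t\|_G^2+\mathcal V_{t+1}(x_{t+1})-\mathcal V_t(x_t)\big]=\E\|Z_t\|_{R_t}^2+c_t,
\]
where $c_t$ does not depend on the policy. The terminal cost is $\mathcal V_n(x_n)+\|x_*\|_{F_n}^2$, and informed agents can make every $Z_t$ zero. Summing over $t$ therefore yields
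\begin{align}\label{eq:square}
J=J^{\rm c}+\sum_{t=0}^{n-1}\E\|Z_t\|_{R_t}^2.
\end{align}
Next, $\tilde I^\top R_t\tilde I=R_t^l$ and $\tilde I^\top R_tD_t=R_t^lT_t$. For all vectors $a$ and $e$,
\begin{align}\label{eq:split}
\|\tilde Ia-D_te\|_{R_t}^2=\|a-T_te\|_{R_t^l}^2+\|e\|_{N_t}^2\ge\|Ha-M_te\|_{\Lambda_t}^2+\|e\|_{N_t}^2.
\end{align}
The inequality is the least-norm formula under the constraint that $Ha$ is given. It is an equality for the vector $a_t$ in \eqref{eq:policy}, which satisfies $Ha_t=\xi_t$. Taking $a=T_te$ shows that $N_t\succeq0$. Put $\omega_t=\Gamma^\top W^{-1/2}w_t$ and $\omega_t^\perp=(I-\Gamma\Gamma^\top)W^{-1/2}w_t$. These vectors are independent, and $\omega_t\sim\N(0,I_r)$.

\textit{From a policy to a scheme.} Let $\hat\theta_t=\E[x_*|x_{0:t}]$, $\bar v_t=\E[v_t|x_{0:t}]$, $a_t=v_t-\bar v_t$ and $\xi_t=Ha_t$. With $y_t=\xi_t+\omega_t$,
\[
x_{t+1}=Ax_t+B_1\bar v_t+B_2q_t+W^{1/2}(\Gamma y_t+\omega_t^\perp).
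\]
By induction, $x_{0:t}$ is a function of $y_{0:t-1}$ and the seed $\rho=(x_0,\omega^\perp_{0:n-1})$. Thus $(\hat\theta_t,\xi_t)$ is a scheme. Moreover, $Z_t-\E[Z_t|x_{0:t}]=\tilde Ia_t-D_te_t$. By \eqref{eq:square} and \eqref{eq:split}, the excess cost is at least the loss of this scheme.

\textit{From a scheme to a policy.} Apply \eqref{eq:policy}. The follower's component uses only $x_t$ and $\hat\theta_t$. Both agents obtain
\[
\Gamma^\top W^{-1/2}\big(x_{t+1}-(A-BK_t)x_t-BD_t\hat\theta_t\big)=\xi_t+\omega_t=y_t.
\]
Here $Z_t=\tilde Ia_t-D_te_t$, so the excess cost equals the loss. By Fubini's theorem, some fixed value of the seed does at least as well as the average. This gives a deterministic policy. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:codes}}\label{app:codes}

We give one construction for each term of the minimum in \eqref{eq:gamma}.

\subsection{Overhead $2\sqrt{p\ell}+2\ell$}

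We use two published results. The first is the conditional Poisson matching lemma \cite[Lemma~2]{LA}. Given a $\sigma$-finite measure on a Polish space, a Poisson process assigns to each probability density $f$ a point $\mathsf U(f)$ that has density $f$. Suppose that $X$ is independent of the process, that $U=\mathsf U(f_X)$, and that $Y$ is conditionally independent of the process given $(X,U)$. Then, for any family of densities $g_Y$,
\begin{align}\label{eq:pml}
\Pr\{\mathsf U(g_Y)\ne U\}\le\E\min\{1,f_X(U)/g_Y(U)\}.
\end{align}
We take the process as the seed, on $\R^p\times\{0,1\}^k$ with Lebesgue times counting measure.

The second is a pair of tail bounds. If $X\in\R^p$ is SSG with covariance $I$, then $\Pr\{\|X\|^2>p+2\sqrt{p\ell}+2\ell\}\le e^{-\ell}$ \cite{HKZ}. If $X'\sim\N(0,I_p)$, then $\Pr\{\|X'\|^2<p-2\sqrt{p\ell}\}\le e^{-\ell}$ \cite{LM}. Suppose that, for such vectors,
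\begin{align}\label{eq:ratio}
\log(f/g)\le-(2\sqrt{p\ell}+2\ell)+\tfrac12\big(\|X\|^2-\|X'\|^2\big)
\end{align}
at the selected point. Whatever the dependence between $X$ and $X'$, the right side is at most $-\ell$ with probability at least $1-2e^{-\ell}$. Then \eqref{eq:pml} bounds the error probability by $3e^{-\ell}$. It remains to verify \eqref{eq:ratio} for each code.

\textit{Embedding.} Let $\alpha=S(I+S)^{-1}$. The encoder selects $(\tau,b)$ using $f=\N(\alpha z,S)\otimes\delta_b$ and outputs $s=\tau-\alpha z\sim\N(0,S)$. Given $y=z+s+\omega$, the decoder uses $g=\N(\alpha y,\alpha)\otimes\mathrm{Unif}$. The vector $\tau-\alpha y=(I-\alpha)s-\alpha\omega$ is Gaussian with covariance $\alpha$, and
\[
\log(f/g)=k\log2-\tfrac12\log\det(I+S)+\tfrac12\big(\|\tau-\alpha y\|_{\alpha^{-1}}^2-\|s\|_{S^{-1}}^2\big).
\]

\textit{Description.} The encoder selects $(U,b)$ using $f=\N(z,I)\otimes\mathrm{Unif}$, so that $U-z\sim\N(0,I)$. The decoder uses $g=\N(\hat z,I+\Xi)\otimes\delta_b$, and
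\[
\log(f/g)=-k\log2+\tfrac12\log\det(I+\Xi)+\tfrac12\big(\|U-\hat z\|_{(I+\Xi)^{-1}}^2-\|U-z\|^2\big).
\]
In both cases the assumption on $k$ gives \eqref{eq:ratio}.

\subsection{Overhead $\frac p2\log(8\ell)$}

Let $h=\sqrt{2\ell}$, so that the overhead is $p\log(2h)$. A scalar SSG variable is at least $h$ standard deviations from zero with probability at most $2e^{-\ell}$. After a rotation, assume that $S$ or $\Xi$ is diagonal, with entries $S_i$ or $\Xi_i$. The seed consists of independent dithers $o_i$.

\textit{Embedding.} Let $\lambda_i=\sqrt{12S_i}$ and $\nu_i=\max\{1,\lfloor\lambda_i/(2h)\rfloor\}$. Then
\[
\nu_i\ge\frac{\max\{2,\sqrt{3S_i}\}}{2h}\ge\frac{\sqrt{1+S_i}}{2h},
\]
so $\prod_i\nu_i\ge2^k$. Represent $b$ by digits $j_i\in\{0,\dots,\nu_i-1\}$. With $o_i$ uniform on $[0,\lambda_i)$, send
\[
s_i=[\,j_i\lambda_i/\nu_i+o_i-z_i\,]_{\lambda_i}.
\]
The $s_i$ are independent, centered and uniform, with variances $S_i$. Modulo $\lambda_i$, the decoder sees $y_i-o_i=j_i\lambda_i/\nu_i+\omega_i$. If $\nu_i\ge2$, the candidate points are at least $2h$ apart. Nearest-point decoding is therefore correct whenever every $|\omega_i|<h$.

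\textit{Description.} Let $o_i$ be uniform on $[0,\sqrt{12})$, and let $U_i=o_i+\sqrt{12}\,j_i$ be the point of $o_i+\sqrt{12}\,\mathbb Z$ nearest to $z_i$. The errors $U_i-z_i$ are independent, centered and uniform, with variance one. The label records each $j_i$ modulo
\[
\nu_i=\lceil h\sqrt{1+\Xi_i}\rceil\le2h\sqrt{1+\Xi_i},
\]
which is possible because $\prod_i\nu_i\le2^k$. Points with the same label are more than $2h\sqrt{1+\Xi_i}$ apart. The decoder picks the one nearest to $\hat z_i$. It is correct whenever every $|U_i-\hat z_i|<h\sqrt{1+\Xi_i}$.

By the union bound, each code errs with probability at most $2pe^{-\ell}$. \hfill\IEEEQED

\end{document}
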